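# A universal projection index for optimal unsupervised learning of one non-gaussian direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $P=\alpha N$ points in $N$ dimensions that are standard normal in every direction except an unknown one, $\mathbf B$. The known optimal cost functions for learning $\mathbf B$ are built from the distribution of the points along it. We show that this knowledge is unnecessary. We give an explicit function of the histogram of the projected data, depending only on $\alpha$ and on a small parameter $\eta$. When $N\to\infty$ and then $\eta\to0$, its global maximum reaches the bayesian overlap. This holds for every distribution of finite relative entropy and every $\alpha$ other than the first order transition points. The same maximization estimates the overlap that has been reached. For $\alpha>1$ some vanishing parameter is needed: no fixed continuous index makes all its near-maximizers optimal for all distributions.

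## I. INTRODUCTION

There are two traditional ways of looking for an interesting direction in a cloud of points. Projection pursuit assigns to each direction an *index*, which measures how far the histogram of the projected points is from a gaussian, and maximizes it [1]. It requires no knowledge of the structure being sought. The parametric approach assumes that the distribution along the hidden direction is known and applies Bayes' formula, which gives the best possible performance [2].

When the number of examples is proportional to the dimension, the parametric approach is well understood. The bayesian learning curve was obtained with replicas [2,3], and has been proved for supervised problems [4]. Van den Broeck and Reimann [3] derived an additive cost, the optimal potential, whose replica symmetric solution follows that curve. Buhot and Gordon [5] studied this potential for two gaussian clusters. They found that its shape depends strongly on the clusters: it may be a single well, a double well, or concave. The rigorous designs of optimal convex losses [6] also assume a known model. The results of [7] on non-convex losses treat a given loss, in regimes of replica symmetry or of a simple landscape.

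Less is known about projection pursuit in this regime, because pure noise already has markedly non-gaussian projections [8]. Montanari and Zhou [9] bounded these spurious histograms, both in Wasserstein distance and through a combination of Wasserstein distance and entropy. For pure noise, the free energy of bounded continuous potentials and the algorithmic threshold have recently been determined [10]. Recovery guarantees exist for the Wasserstein index when the signal is strong enough [11]. We know of no index that has been shown to reach the bayesian curve without being tuned to the distribution.

In this paper we ask whether the many potentials of [5] can be replaced by one index. They can. The index is the relative entropy of the histogram, relaxed by optimal transport, minus an explicit price for the resolution at which the histogram is examined. If the hidden distribution has finite relative entropy, and $\alpha$ is not a first order transition point, its global maximum becomes optimal as a regularization parameter tends to zero. Moreover, the resolution selected by the data tells the learner its own overlap with $\mathbf B$. Replica symmetry is not assumed. We make no claim about the time needed to find the maximum.

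Section II defines the index and states the result. Section III bounds the index on pure noise, and section IV determines its maximum on structured data. Section V locates the maximizer. Section VI treats cluster distributions and explains why a small parameter is needed. An estimate obtained by standard methods is left to the Appendix.

## II. GENERAL FRAMEWORK AND THE UNIVERSAL INDEX

Let $\mathbf B$ be uniform on the unit sphere of $\mathbb R^N$. Given $\mathbf B$, the examples $\boldsymbol\xi^1,\dots,\boldsymbol\xi^P$ are independent. The component $\lambda=\boldsymbol\xi\cdot\mathbf B$ has law $P^*$, and the orthogonal component is standard normal and independent of $\lambda$. The examples are the rows of a matrix $X$, and $P/N\to\alpha\in(0,\infty)$. A *learning rule* is a unit vector $\mathbf J(X)$. We write $o_p(1)$ for a quantity that vanishes in probability as $N\to\infty$.

Let $\mathcal N$ be the standard normal law, $H(p|p')$ the relative entropy, $H(p)=H(p|\mathcal N)$, and $W$ the quadratic Wasserstein distance. We assume throughout that

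$$H(P^*)<\infty. \tag{1}$$

This implies $\mathbb E\lambda^2<\infty$, so the operator norm of $X$ is of order $\sqrt N$. With $L=dP^*/d\mathcal N$, the density of $X$ with respect to pure noise is $Z=\int d\mathbf J\prod_\mu L(\boldsymbol\xi^\mu\cdot\mathbf J)$, where $d\mathbf J$ is the uniform probability. Expectation under pure noise is written $\mathbb E_0$.

A fresh example, projected on a direction of overlap $\sqrt q$, gives $t=\sqrt q\,\lambda+\sqrt{1-q}\,z$ with $z$ standard normal. Call its law $p_q$, and set

$$\psi=\ln\frac{dp_q}{d\mathcal N},\qquad D(q)=H(p_q),\qquad \kappa=\frac{1-q}{q}.$$

The function $D$ is continuous on $[0,1]$. On $(0,1)$ the derivative formulas for the gaussian channel [12] read

$$D'(q)=\frac{\mathbb E\,\psi'(t)^2}{2q},\qquad D''(q)=\frac{\mathbb E\,\psi''(t)^2}{2q^2}, \tag{2}$$

so $D$ is nondecreasing and convex. The free entropy of Gibbs learning is

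$$\Phi(q)=\alpha D(q)+\tfrac12\left[q+\ln(1-q)\right],\qquad \Phi^*=\max_{0\le q<1}\Phi(q). \tag{3}$$

At a maximizer $q>0$, the conditions $\Phi'=0$ and $\Phi''\le0$ give

$$\alpha\,\mathbb E\psi'^2=A(q)\equiv\frac{q^2}{1-q},\qquad \alpha\kappa^2\,\mathbb E\psi''^2\le1. \tag{4}$$

These are the learning curve and the stability condition of [5], with $q=R^2$.

As a function of $\alpha$, $\Phi^*$ is convex. Where it is differentiable, all maximizers share the same $D(q)$, hence the same $q+\ln(1-q)$, and therefore coincide. Thus the maximizer $q^*$ is unique except at countably many values of $\alpha$, the first order transitions. The bayesian overlap is $R_{\rm b}=\sqrt{q^*}$.

We now define the index. For a law $\nu$ with finite second moment, let

$$S_\kappa(\nu)=\min_p\left[H(p)+\frac{W^2(p,\nu)}{2\kappa}\right],\qquad S_\infty=0. \tag{5}$$

This is one step of the variational scheme of Jordan, Kinderlehrer and Otto [13]. It interpolates between the entropy index of [1], as $\kappa\to0$, and a multiple of the squared Wasserstein index of [11], as $\kappa\to\infty$.

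Let $\nu_{\mathbf J}$ be the empirical law of the projections $\boldsymbol\xi^\mu\cdot\mathbf J$. With $\kappa=(1-q)/q$, put

$$T(\mathbf J,q)=\alpha S_\kappa(\nu_{\mathbf J})+\tfrac12\ln(1-q),\qquad
\mathcal I_\eta(\nu_{\mathbf J})=\max_{0\le q\le1-\eta}\left[T(\mathbf J,q)-\eta q\right]. \tag{6}$$

Nothing in (6) depends on $P^*$. The parameter $\eta$ limits the resolution and breaks ties in favour of small $q$. Let $\hat{\mathbf J}$ maximize $\mathcal I_\eta$ on the unit sphere, and let $\hat q$ and $\hat p$ be corresponding optimizers in (6) and (5).

**Theorem 1.** *Assume (1), and that $\Phi$ has a unique maximizer $q^*$. Every learning rule, even one that uses $P^*$, satisfies $|\mathbf J\cdot\mathbf B|\le R_{\rm b}+o_p(1)$. When $N\to\infty$ and then $\eta\to0$, the following limits hold in probability:*

*(a) $|\hat{\mathbf J}\cdot\mathbf B|\to R_{\rm b}$;*

*(b) $\hat q\to R_{\rm b}^2$ and $\max\mathcal I_\eta\to\Phi^*=\lim N^{-1}\ln Z$;*

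*(c) if $q^*>0$, then $H(\hat p|p_{q^*})\to0$ for a suitable choice of the sign of $\hat{\mathbf J}$.*

*There is also a sequence $\eta_N\to0$, independent of $P^*$, along which (a)–(c) hold for every such $P^*$ with a finite fourth moment.*

We shall use some elementary properties of (5). The triangle inequality and $(x+y)^2/(a+b)\le x^2/a+y^2/b$ give

$$S_{a+b}(\nu)\le S_a(\nu')+\frac{W^2(\nu,\nu')}{2b}. \tag{7}$$

The function $\sqrt{2\kappa S_\kappa}$ is 1-Lipschitz for $W$. Also, $S_\kappa$ is concave and nondecreasing in $1/\kappa$, with $0\le S_\kappa(\nu)\le W^2(\nu,\mathcal N)/2\kappa$. Hence $T$ is uniformly continuous in $(\nu_{\mathbf J},q)$ when $q\le1-\eta$ and second moments are bounded.

## III. PROJECTIONS OF A TRAINING SET WITHOUT STRUCTURE

In this section $X$ has independent standard normal entries. For $F:\mathbb R^P\to\mathbb R$, define

$$Q_cF(x)=\sup_h\left[F(h)-\frac{|h-x|^2}{2c}\right],$$

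with $Q_0F=F$, so that $Q_aQ_b=Q_{a+b}$. Let $G\in\mathbb R^P$, $\mathbf w\in\mathbb R^N$ and $g\in\mathbb R$ be independent and standard normal.

**Lemma.** *Let $0<c<c'$. For $N$ large, every $P$ and every continuous $F$,*

$$\mathbb E_0\exp\max_{|\mathbf J|=1}F(X\mathbf J)\le N^{C}\,(1+1/c)^{N/2}\;\mathbb E\exp Q_{c'}F(G), \tag{8}$$

*where $C$ depends only on $c$ and $c'$.*

Gordon's inequality has been applied to exponential moments by Stojnic [14]. Here it is applied in many small steps, an idea suggested by Mourrat's treatment of non-convex models [15].

*Proof.* Gordon's theorem [16] gives, for finitely many unit vectors $\mathbf J_i$, vectors $h_i$ and numbers $r_i$,

$$\Pr\{\forall i:\ |X\mathbf J_i-h_i|-g\ge r_i\}\ \ge\ \Pr\{\forall i:\ |G-h_i|-\mathbf w\cdot\mathbf J_i\ge r_i\}.$$

Hence, for continuous nonincreasing $f_i$, the variable $\sup_if_i(|X\mathbf J_i-h_i|-g)$ is stochastically smaller than $\sup_if_i(|G-h_i|-\mathbf w\cdot\mathbf J_i)$. This extends to countable families by monotone convergence.

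For $d\ge0$ and real $y$ we have

$$e^{-d^2/4}\le\sqrt2\;\mathbb E\,e^{-(d-g)_+^2/2},\qquad (d-y)_+^2\ge\frac{d^2}{2+c}-\frac{y^2}{1+c}. \tag{9}$$

The first inequality becomes an identity if the positive part is removed. The second follows from $d\le(d-y)_++|y|$ and Cauchy–Schwarz.

Let $F_{\mathbf J}(h)$ be jointly lower semicontinuous, so that suprema may be taken over a countable dense set of pairs $(\mathbf J,h)$. Apply the first inequality of (9) with $d=|X\mathbf J-h|$. Then apply Gordon's comparison with $f(x)=F_{\mathbf J}(h)-x_+^2/2$, and finally the second inequality of (9). After rescaling by any $\delta>0$, this gives

$$\mathbb E\exp\sup_{\mathbf J}Q_{2\delta}F_{\mathbf J}(\sqrt\delta X\mathbf J)\le\sqrt2\;\mathbb E\exp\sup_{\mathbf J}\left[Q_{(2+c)\delta}F_{\mathbf J}(\sqrt\delta G)+\frac{(\mathbf w\cdot\mathbf J)^2}{2(1+c)}\right]. \tag{10}$$

Take an integer $k\ge2/(c'-c)$ and $\delta=1/k$. Write $X=\sqrt\delta\,(X_1+\dots+X_k)$ with independent standard normal blocks. Start from $F\le Q_{2\delta}F$, and apply (10) to each block in turn, conditionally on all the other variables.

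After $j$ steps the function is $Q_{2\delta}(Q_{jc\delta}F)$, up to a translation and an additive term that depend on $\mathbf J$. So (10) applies again. After $k$ steps, the left side of (8) is bounded by

$$2^{k/2}\;\mathbb E\,e^{Q_{c'}F(G)}\;\;\mathbb E\exp\frac{\|\Omega\|^2}{2(1+c)},$$

where $\|\Omega\|$ is the operator norm of the $N\times k$ matrix with columns $\mathbf w_1,\dots,\mathbf w_k$.

The unit sphere of $\mathbb R^k$ has a $1/N$-net with at most $(3N)^k$ points $v$, and $\|\Omega\|\le(1-1/N)^{-1}\max_v|\Omega v|$. The last expectation is therefore at most

$$(3N)^k\left[1-\frac{(1-1/N)^{-2}}{1+c}\right]^{-N/2}=N^{O(1)}(1+1/c)^{N/2}.\qquad\square$$

We apply the lemma to $F(h)=PS_\kappa(\nu_h)$, where $\nu_h$ is the empirical law of the coordinates of $h$. Take $c=\kappa-2\varepsilon$ and $c'=\kappa-\varepsilon$. By (7), $Q_{c'}F(G)\le PS_\varepsilon(\nu_G)$. We claim that

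$$\mathbb E\exp PS_\varepsilon(\nu_G)\le e^{o(P)}. \tag{11}$$

Suppose first that all $|G_\mu|\le P^{2/3}$. Cut this range into $O(P^{5/6})$ bins of width $P^{-1/6}$, with gaussian weights $\pi$ and observed frequencies $\hat\pi$. In (5), choose $p$ with weights $\hat\pi$ and proportional to $\mathcal N$ inside each bin. Then $S_\varepsilon(\nu_G)\le H(\hat\pi|\pi)+P^{-1/3}/2\varepsilon$. Each value of $\hat\pi$ has probability at most $e^{-PH(\hat\pi|\pi)}$, and there are $e^{o(P)}$ values. This event thus contributes at most $e^{o(P)}$.

On the complementary event, choose for $p$ the law of $x/(1+\varepsilon)+z$, with $x\sim\nu_G$. Convexity of $H$ gives

$$PS_\varepsilon(\nu_G)\le\frac{|G|^2}{2(1+\varepsilon)}+\frac P{2\varepsilon}.$$

The contribution is at most $e^{O(P)}$ times the probability that one of $P$ centered gaussians of variance $1+1/\varepsilon$ exceeds $P^{2/3}$ in modulus. This product tends to zero, which proves (11).

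Letting $\varepsilon\to0$, we obtain for each fixed $q<1$

$$\mathbb E_0\exp\Big[N\max_{\mathbf J}T(\mathbf J,q)\Big]\le e^{o(N)}. \tag{12}$$

In particular, every limiting histogram of pure noise obeys

$$\alpha S_\kappa(\nu)\le\tfrac12\ln(1+1/\kappa)\qquad\text{for all }\kappa>0. \tag{13}$$

This has the form of the entropy–Wasserstein bound of [9], but with exact constants, which the rest of the argument needs. Equality does occur in (13), as shown in section VI.

## IV. OPTIMAL POTENTIALS AND THE MAXIMUM OF THE INDEX

We return to structured data. The expectation of $e^{N\max T}/Z$ is at most the left side of (12), so Markov's inequality bounds $\max_{\mathbf J}T$ for each $q$. Since $S_\kappa$ is monotone in $q$, a finite grid of values of $q$ then gives

$$\sup_{\mathbf J,\ q\le1-\eta}T(\mathbf J,q)\le\frac1N\ln Z+o_p(1). \tag{14}$$

We now show that this bound is reached. Let $q>0$ be any maximizer of $\Phi$, and define

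$$U(h)=\inf_t\left[\psi(t)+\frac{(h-t)^2}{2\kappa}\right].$$

The function $-\kappa U$ is the optimal potential of [3,5], with the sign for which it is to be minimized.

The function $\psi(t)+t^2/2\kappa$ is the logarithm of a Laplace transform, hence convex. Therefore, at $h=t+\kappa\psi'(t)$, the infimum is attained at $t$. Let $\nu^*$ be the law of this $h$ when $t\sim p_q$.

We have $|\psi(t)|\le C(1+t^2)$, so $H(p)=H(p|p_q)+\int\psi\,dp$. Integrating the definition of $U$ against an optimal coupling of $p$ and $\nu^*$ gives

$$H(p)+\frac{W^2(p,\nu^*)}{2\kappa}\ \ge\ H(p|p_q)+\int U\,d\nu^*, \tag{15}$$

with equality for $p=p_q$. Thus $S_\kappa(\nu^*)=D(q)+\frac\kappa2\mathbb E\psi'^2$, and (4) yields

$$\alpha S_\kappa(\nu^*)+\tfrac12\ln(1-q)=\Phi^*. \tag{16}$$

The same argument gives $S_\kappa(\nu)\ge\int U\,d\nu$ for any $\nu$. The index therefore dominates the optimal potentials of all distributions at once, and touches each one at its own histogram $\nu^*$. It also supplies a common energy unit for these potentials, which was arbitrary in [5].

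Next we construct a direction $\mathbf J^\circ$, allowed to depend on $\mathbf B$, such that

$$\mathbf J^\circ\cdot\mathbf B=\sqrt q,\qquad W(\nu_{\mathbf J^\circ},\nu^*)=o_p(1). \tag{17}$$

We use Bolthausen's iteration [17], as is done in [7,9]. Put $u(z,\lambda)=\kappa\psi'(t)/\sqrt{1-q}$. By (4), $\alpha\mathbb Eu^2=1$ and $\alpha\mathbb E(\partial_zu)^2\le1$.

Multiply $u$ by a constant slightly below one and by a wide smooth cutoff in $t$. Then add a small independent gaussian variable, one for each example, to restore the second moment. The result is a Lipschitz function $\tilde u$, arbitrarily close to $u$ in $L^2$, with

$$\alpha\mathbb E\tilde u^2=1,\qquad\theta\equiv\alpha\mathbb E(\partial_z\tilde u)^2<1.$$

Let $Y$ be the $P\times(N-1)$ gaussian matrix of components orthogonal to $\mathbf B$. Starting from a fixed unit vector $\mathbf K^0$ and $z^0=Y\mathbf K^0$, iterate

$$\mathbf K^{k+1}=N^{-1}Y^{T}\tilde u(z^k)-\alpha\mathbb E[\partial_z\tilde u]\,\mathbf K^k,\qquad z^{k+1}=Y\mathbf K^{k+1}-\tilde u(z^k).$$

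Here $\tilde u$ acts on each coordinate with that example's own $\lambda$ and added noise.

We use the state evolution theorem [18]. For finitely many steps, it states that empirical averages of test functions with at most linearly growing gradient converge in probability. In the limit, the $z^k$ form a centered gaussian sequence, independent of $\lambda$ and of the added noise, with

$$\mathbb E\,z^{k+1}z^{l+1}=\lim\mathbf K^{k+1}\cdot\mathbf K^{l+1}=\alpha\,\mathbb E\,\tilde u(z^k)\tilde u(z^l).$$

All variances equal one. Expand $\tilde u$ in Hermite polynomials and use $1-x^j\le j(1-x)$ for $|x|\le1$. This gives

$$\mathbb E(z^{k+1}-z^k)^2\le\theta\,\mathbb E(z^k-z^{k-1})^2.$$

For large $k$, $Y\mathbf K^k$ is thus close to $z^k+u(z^k)$ in mean square. The histogram of $\sqrt q\,\mathbf B+\sqrt{1-q}\,\mathbf K^k/|\mathbf K^k|$ is then close to $\nu^*$. A diagonal choice of $\tilde u$ and $k$ gives (17).

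Equations (14), (16) and (17) imply $N^{-1}\ln Z\ge\Phi^*-o_p(1)$. This also holds when the only maximizer is $q=0$, because $\Pr\{\ln Z<-x\}\le e^{-x}$. The Appendix shows that $\mathbb E\ln Z\le N\Phi^*+o(N)$. Since the negative part of $\ln Z$ has bounded mean, we conclude that

$$N^{-1}\ln Z\to\Phi^*\quad\text{in }L^1. \tag{18}$$

Consequently, for every $P^*$ obeying (1), every $\eta>0$ and every maximizer $q^*$ of $\Phi$,

$$\sup_{\mathbf J,\ q\le1-\eta}T(\mathbf J,q)\le\Phi^*+o_p(1),\qquad\max_{\mathbf J}T(\mathbf J,q^*)\ge\Phi^*-o_p(1). \tag{19}$$

## V. BAYESIAN VERSUS PROJECTION PURSUIT SOLUTIONS

It remains to exclude directions that reach the value $\Phi^*$ by fitting the noise. To do so, we weaken the signal slightly, moving the data as little as possible. Every near-maximizer must lose some of its index. We shall see that the displacement is only large enough to produce this loss along one direction.

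**Proposition.** *Assume (1), and that the maximizer $q^*$ is unique and positive. Suppose a random pair $(\mathbf J,q)$ satisfies $q\le q^*+o_p(1)$ and $T(\mathbf J,q)\ge\Phi^*-o_p(1)$. Then $q\to q^*$ and $|\mathbf J\cdot\mathbf J^\circ|\to1$ in probability. The same holds along subsequences of $N$.*

*Proof.* Let $X'$ be independent pure noise. The matrix $e^{-\tau}X+\sqrt{1-e^{-2\tau}}X'$ is a training set for the distribution $p_{e^{-2\tau}}$. Its free entropy is (3) with $D(q)$ replaced by $D(e^{-2\tau}q)$.

Call the maximum of this free entropy $\Phi^*_\tau$, and put $A^*=A(q^*)=2\alpha q^*D'(q^*)$. Since $q^*$ is unique, the envelope theorem gives

$$\Phi_\tau^*=\Phi^*-\tau A^*+o(\tau). \tag{20}$$

Along this Ornstein–Uhlenbeck flow, the squared Wasserstein speed of a law is at most the rate at which its relative entropy decreases [19]. By Cauchy–Schwarz, the squared distance travelled in time $\tau$ is at most $\tau$ times the entropy lost.

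Apply this to the law of $X$ on $\mathbb R^{PN}$, whose relative entropy is $\mathbb E\ln Z$. By (18) and (20), we can couple $X$ with a training set $X_\tau$ of the weakened model so that $\Delta=X-X_\tau$ obeys

$$\limsup_N N^{-1}\,\mathbb E\|\Delta\|_F^2\le\tau^2A^*+o(\tau^2). \tag{21}$$

Here $\|\cdot\|_F$ is the Frobenius norm. The coupling need not preserve $\mathbf B$.

Since $\Phi^*>0=T(\mathbf J,0)$, we may assume $q>0$. Write $\ell(\kappa)=\frac12\ln(1+1/\kappa)=-\frac12\ln(1-q)$, so that $\ell'(\kappa)=-A(q)/2$.

The histograms of $X\mathbf J$ and $X_\tau\mathbf J$ are at squared distance at most $|\Delta\mathbf J|^2/P$. Use (7) with $a=\kappa-\tau$ and $b=\tau$. Then use the first bound of (19) for $X_\tau$, which is uniform in direction and resolution. For small fixed $\tau$, this gives

$$T(\mathbf J,q)\le\Phi_\tau^*+\ell(\kappa-\tau)-\ell(\kappa)+\frac{|\Delta\mathbf J|^2}{2\tau N}+o_p(1).$$

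As $\kappa$ is bounded away from zero, $\ell(\kappa-\tau)-\ell(\kappa)=\tau A(q)/2+O(\tau^2)$ uniformly. With (20) and the hypothesis on $T$, we get

$$N^{-1}|\Delta\mathbf J|^2\ge\tau^2\left[2A^*-A(q)\right]-o(\tau^2)-o_p(1). \tag{22}$$

By (16) and (17), the same inequality applies to the pair $(\mathbf J^\circ,q^*)$.

The largest eigenvalue of $\mathbf J\mathbf J^T+\mathbf J^\circ\mathbf J^{\circ T}$ is $1+|\mathbf J\cdot\mathbf J^\circ|$. Hence

$$|\Delta\mathbf J|^2+|\Delta\mathbf J^\circ|^2\le(1+|\mathbf J\cdot\mathbf J^\circ|)\,\|\Delta\|_F^2.$$

Insert (22), compare with (21), and let $\tau\to0$:

$$\limsup_N\ \mathbb E\ \frac{3A^*-A(\min(q,q^*))}{1+|\mathbf J\cdot\mathbf J^\circ|}\le A^*.$$

The numerator is at least $2A^*$ and the denominator is at most $2$. Both must therefore converge to these values in probability. Since $A$ is strictly increasing, the proposition follows. $\square$

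We can now prove Theorem 1.

*No rule exceeds $R_{\rm b}$.* Let $\mathbf J$ be a learning rule. If $q^*>0$, let $\mathbf J_{\rm b}$ maximize $T(\cdot,q^*)$. By the proposition, $|\mathbf J_{\rm b}\cdot\mathbf B|\to R_{\rm b}$. If $q^*=0$, set $\mathbf J_{\rm b}=\mathbf J$.

Add an observation $\mathbf y=\varepsilon\sqrt N\,\mathbf B+\sqrt\varepsilon\,\mathbf w$. Let $K(\varepsilon)$ be the relative entropy of $(X,\mathbf y)$ with respect to pure noise. By (18), eq. (A1) of the Appendix, and the uniqueness of $q^*$,

$$\limsup_N N^{-1}[K(\varepsilon)-K(0)]\le\varepsilon q^*/2+o(\varepsilon).$$

The difference $K(\varepsilon)-K(0)$ is the conditional relative entropy of $\mathbf y$ given $X$. It is at least the mean logarithm of any trial likelihood ratio. We choose

$$\tfrac14\sum_{\mathbf e\in\{\pm\mathbf J,\pm\mathbf J_{\rm b}\}}\exp\left(s\sqrt N\,\mathbf y\cdot\mathbf e-s^2\varepsilon N/2\right),\qquad s=\mathbb E\max(|\mathbf J\cdot\mathbf B|,|\mathbf J_{\rm b}\cdot\mathbf B|).$$

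Keeping only the term with the largest $\mathbf e\cdot\mathbf B$ gives $K(\varepsilon)-K(0)\ge\varepsilon Ns^2/2-\ln4$. Thus $\limsup s\le R_{\rm b}$. The maximum inside $s$ is at least $R_{\rm b}-o_p(1)$, so it converges to $R_{\rm b}$. Therefore

$$|\mathbf J\cdot\mathbf B|\le R_{\rm b}+o_p(1). \tag{23}$$

*Statements (a) and (b).* Let $\mathcal E_\eta$ be the event that both bounds in (19) hold with error at most $\eta^2$. For fixed $\eta$, its probability tends to one. On $\mathcal E_\eta$, provided $\eta\le1-q^*$,

$$\Phi^*+\eta^2-\eta\hat q\ \ge\ T(\hat{\mathbf J},\hat q)-\eta\hat q\ \ge\ \Phi^*-\eta^2-\eta q^*.$$

It follows that $\hat q\le q^*+2\eta$ and $T(\hat{\mathbf J},\hat q)\ge\Phi^*-2\eta$.

Consider any sequence $\eta\to0$, $N\to\infty$ along which $\Pr(\mathcal E_\eta)\to1$. If $q^*>0$, the proposition gives (a) and (b) along it. If $q^*=0$, they follow from the last display and (23). This proves the iterated limit, since its failure would produce such a sequence violating (a) or (b).

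*Statement (c).* For the proper sign, $|\hat{\mathbf J}-\mathbf J^\circ|\to0$, so $\nu_{\hat{\mathbf J}}\to\nu^*$. Since also $\hat q\to q^*$, the law $\hat p$ asymptotically minimizes the left side of (15). Hence $H(\hat p|p_{q^*})\to0$.

*A common sequence $\eta_N$.* The class $\mathcal C_M=\{P^*:\mathbb E\lambda^4\le M,\ H(P^*)\le M\}$ is compact for $W$, and the maximizers of $\Phi$ stay away from $1$ on it. We claim that, for fixed $\eta$, $\Pr(\mathcal E_\eta)\to1$ uniformly on $\mathcal C_M$.

Indeed, let $P^*_N\to P^*$ in this class, with maximizers $q_N\to q$. The entropy of a gaussian convolution is continuous for $W$, so the free entropies converge locally uniformly on $[0,1)$. Thus their maxima converge, and $q$ maximizes the limit. Coupling the variables $\lambda$ optimally changes all histograms by $o_p(1)$, uniformly in $\mathbf J$. So (19) for $P^*$ transfers to $P_N^*$, which proves the claim.

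Choose increasing $N_j$ such that $\Pr(\mathcal E_{1/j})\ge1-1/j$ on $\mathcal C_j$ for all $N\ge N_j$. The sequence $\eta_N=1/j$ for $N_j\le N<N_{j+1}$ has the required property. $\square$

## VI. A CASE STUDY: CLUSTER DISTRIBUTIONS

Consider first two gaussian clusters of width $\sigma>0$, centered at $\pm\rho$. They satisfy (1) and have a finite fourth moment. Away from the transition points, the same index is therefore optimal over the whole phase diagram of [5]. This includes the line $\rho^2+\sigma^2=1$, where all directions have the same variance.

The learning curve of the index jumps at the Gibbs transition $\alpha_{\rm G}$. For $\rho=1.1$ and $\sigma=0.5$, the value reported in [5] is $\alpha_{\rm G}=4.07$, below the threshold $\alpha_c=4.73$ of variance learning. It was suggested in [5], under replica symmetry, that the upper branch could also be learnt below $\alpha_{\rm G}$. Equation (23) excludes this for any cost function.

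A jump starting from $R=0$ also shows that (13) is sharp. At such a point $\Phi^*=0$ is attained at some $q>0$, and $\mathbb E\ln Z=o(N)$. Talagrand's inequality $W^2\le2H$ [20] then couples $X$ with pure noise at distance $o(\sqrt N)$. By (17), pure noise has a projection with limiting histogram $\nu^*$. By (16), this histogram gives equality in (13).

Distributions with many narrow clusters explain why a vanishing parameter is needed.

**Theorem 2.** *Let $\alpha>1$, and let $\mathcal I$ be any fixed index that is continuous for $W$. There are a distribution satisfying the hypotheses of Theorem 1, and a learning rule maximizing $\mathcal I(\nu_{\mathbf J})$ up to $o_p(1)$, for which $|\mathbf J\cdot\mathbf B|$ does not converge in probability to $R_{\rm b}$.*

*Proof.* Suppose the contrary. Replacing $\mathcal I$ by the larger of its values on $\nu$ and on the reflection of $\nu$, we may identify reflected histograms.

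Take for $P^*$ the normal law of mean one and variance one. Then $D(q)=q/2$ and $q^*=\alpha/(1+\alpha)$. The histogram $\nu^*$ is normal with mean $\sqrt{1+1/\alpha}$, so it differs from $P^*$.

In this model, any rule with $|\mathbf J\cdot\mathbf B|\to R_{\rm b}$ has limiting histogram $\nu^*$. Indeed, (23) applied to the normalized vectors $\mathbf J\pm\mathbf J_{\rm b}$ forces $|\mathbf J\cdot\mathbf J_{\rm b}|\to1$. In particular, the maximum of the index tends to $\mathcal I(\nu^*)$.

Now approximate $P^*$, within distance $1/k$, by a law with finite support. For that law $D(q)=-\frac12\ln(1-q)+O(1)$. Since $\alpha>1$, its free entropy tends to $+\infty$ as $q\to1$.

Replace this law by its smoothed version $p_v$, with $v<1$ close to one. Then (1) holds, the distance to $P^*$ is at most $2/k$, and every maximizer exceeds $1-1/k$. The maximal free entropy is convex in $v$, and each maximizer $q$ gives it a supporting slope $A(q)/2v$. We may therefore choose $v$ so that the maximizer is unique.

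By assumption, the maximizer of $\mathcal I$ in this model has squared overlap at least $1-1/k-o_p(1)$. Its histogram is thus close to $P^*$ for large $k$. Coupling with the original model shows that some other direction has a histogram close to $\nu^*$. Letting $k\to\infty$ gives $\mathcal I(P^*)\ge\mathcal I(\nu^*)$.

Return to the original model, and select the direction whose histogram is closest to $P^*$. That histogram tends to $P^*$, because $\nu_{\mathbf B}$ does. This rule therefore maximizes $\mathcal I$ up to $o_p(1)$. By assumption its overlap tends to $R_{\rm b}$, so its histogram also tends to $\nu^*$, a contradiction. $\square$

## VII. CONCLUSION

For one non-gaussian direction of finite relative entropy in white gaussian noise, projection pursuit can match bayesian learning away from the first order transitions, without knowing the distribution. The maximization also estimates the overlap reached and, when learning is possible, the law of the projections of fresh examples.

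Several questions remain open. Our sequence $\eta_N$ comes from compactness and has no explicit rate. We do not know whether the tie-breaking term $-\eta q$ can be dropped, keeping only the cutoff, when $0<q^*<1-\eta$. We have not treated several hidden directions, or the transition points themselves.

## APPENDIX: THE LIKELIHOOD OF THE TRAINING SET

We adapt the methods of [4,21] to assumption (1). Observe $n$ examples together with $\mathbf y_\varepsilon=\varepsilon\sqrt N\,\mathbf B+\mathbf w_\varepsilon$, where $\mathbf w$ is a Brownian motion. Let $Z_n(\varepsilon)$ be the likelihood ratio with respect to pure noise, and $K_n(\varepsilon)=\mathbb E\ln Z_n(\varepsilon)$. We prove that, for every $\varepsilon\ge0$,

$$\limsup_N N^{-1}K_P(\varepsilon)\le\max_q\left[\Phi(q)+\varepsilon q/2\right]. \tag{A1}$$

*Increments.* Let $\mathbf m$ and $\Sigma$ be the posterior mean and covariance of $\mathbf B$. With $\tilde{\mathbf w}$ the innovation Brownian motion, the filtering equations are

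$$d\ln Z_n=\tfrac N2|\mathbf m|^2d\varepsilon+\sqrt N\,\mathbf m\cdot d\tilde{\mathbf w},\qquad d\mathbf m=\sqrt N\,\Sigma\,d\tilde{\mathbf w}. \tag{A2}$$

Thus $r_n=\mathbb E|\mathbf m|^2$ satisfies $K_n'=Nr_n/2$ and $r_n'=N\,\mathbb E\|\Sigma\|_F^2$.

For an independent standard normal $\boldsymbol\xi$, let $\bar L$ be the posterior average of $L(\boldsymbol\xi\cdot\mathbf B)$. Then

$$K_{n+1}-K_n=\mathbb E\,\bar L\ln\bar L.$$

By conditional Jensen, this increment is nondecreasing in $n$ and $\varepsilon$, and lies in $[0,D(1)]$. For the same reason, the variables $\bar L\ln\bar L$ are uniformly integrable.

Along a subsequence, $K_{\lfloor aN\rfloor}(\varepsilon)/N$ therefore converges locally uniformly to a Lipschitz function $f(a,\varepsilon)$, convex in each variable. Laplace's method on the sphere gives

$$f(0,\varepsilon)=\tfrac12[\varepsilon-\ln(1+\varepsilon)]=\max_q\tfrac12\left[q+\ln(1-q)+\varepsilon q\right].$$

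*Self-averaging.* By rotation invariance we may condition on $\mathbf B$. The change of $\ln Z_n$ due to one example has the law of $\ln\bar L$ weighted by $\bar L$. These changes are uniformly integrable, and so are the martingale differences obtained by revealing the examples in turn. The sum of these differences is then $o(N)$ in $L^1$. The fluctuations due to $\mathbf w$ are $O(\sqrt N)$, by the gaussian Poincaré inequality. Hence $\mathbb E|\ln Z_n-K_n|=o(N)$.

*A differential inequality.* For $a>0$, the one-sided derivatives satisfy

$$\partial_a^-f\le D(2\partial_\varepsilon^+f). \tag{A3}$$

To prove this, put $r=2\partial_\varepsilon^+f(a,\varepsilon)$ and $n=\lfloor aN\rfloor$. Given $\zeta>0$, convexity provides an interval to the right of $\varepsilon$ on which all limit points of $r_n$ lie in $[r,r+\zeta]$.

At some point $\varepsilon'$ of this interval, $r_n'=O(1)$, so $\mathbb E\|\Sigma\|_F^2\to0$. Two independent posterior samples at $\varepsilon'$ then satisfy $\mathbf J\cdot\mathbf J'-|\mathbf m|^2\to0$.

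By (A2) and self-averaging, the average of $|\mathbf m|^2$ over the interval concentrates around its mean. Since $\mathbf m$ is a martingale, this average differs from the value at $\varepsilon'$ by at most $2\sqrt\zeta+o(1)$ in $L^1$. Letting $\zeta\to0$ slowly, we obtain $\varepsilon_N\ge\varepsilon$ at which $\mathbf J\cdot\mathbf J'\to r$ in probability.

For bounded continuous $L$, the $k$-th moment of $\bar L$ is the mean of a continuous function of the overlaps of $k$ posterior samples. So $\bar L$ converges in law to

$$\mathbb E_{z'}L(\sqrt r z+\sqrt{1-r}\,z')=\frac{dp_r}{d\mathcal N}(z).$$

Approximation in $L^1(\mathcal N)$ extends this to our $L$. By uniform integrability, the increment $K_{n+1}-K_n$ at $\varepsilon_N$ tends to $D(r)$. Monotonicity of the increments now gives (A3).

*Comparison.* For $M\ge1$, define

$$\bar f(a,\varepsilon)=\frac1M\ln\int_0^1\exp\Big\{M\Big[aD(q)+\tfrac12\big(q+\ln(1-q)+\varepsilon q\big)\Big]\Big\}\,dq.$$

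Convexity of $D$ gives $\partial_a\bar f\ge D(2\partial_\varepsilon\bar f)$. Let $\omega$ be the modulus of continuity of $D$, and let $\delta>0$. Both $f$ and $\bar f$ equal $\varepsilon/2+o(\varepsilon)$ at large $\varepsilon$. Hence

$$f-\bar f-\delta\varepsilon-[\omega(2\delta)+\delta]\,a$$

attains its maximum on $[0,\alpha]\times[0,\infty)$.

If this occurred at $a>0$, we would have $\partial_\varepsilon^+f\le\partial_\varepsilon\bar f+\delta$ and $\partial_a^-f\ge\partial_a\bar f+\omega(2\delta)+\delta$, contradicting (A3). The maximum is therefore attained at $a=0$.

As $M\to\infty$, $\bar f$ increases locally uniformly to the maximum over $q$ of the square bracket in its definition. At $a=0$ this limit equals $f$. Letting $M\to\infty$ and then $\delta\to0$ proves (A1).
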